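\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\hs}{h_{\mathrm{s}}}
\newcommand{\hps}{h_{\mathrm{ps}}}
\newcommand{\bs}{b_{\mathrm{s}}}
\newcommand{\bps}{b_{\mathrm{ps}}}
\newcommand{\loc}{\mathrm{loc}}

\begin{document}

\title{Entropy and minimal data rates for exponential stabilization\\ to invariant sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The channel capacity needed to drive a nonlinear control system to a compact invariant set at a prescribed exponential rate is studied, assuming that the linearization along the set is controllable up to the direction of the flow. For conformal horseshoes, which include all horseshoes in dimension three, and control-affine systems whose vector fields are linearly independent on the horseshoe, explicit formulas are proved for the practical stabilization entropy, the stabilization entropy and the minimal data rate. These three numbers are pairwise different unless the Lyapunov exponents of all closed orbits satisfy one affine relation. Hence stabilization entropy is, in general, not the minimal data rate. For exponentially decaying controls, a variational formula for the data rate is proved for arbitrary compact invariant sets at large rates and for locally maximal hyperbolic sets without equilibria at small rates. Its asymptotic slope is the Hausdorff codimension of the target.
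\end{abstract}

\textbf{Keywords:} stabilization entropy, minimal data rate, horseshoe, Hausdorff dimension

\textbf{MSC 2020:} 93D15, 94A17, 37D35, 37C45.

\section{Introduction}

This paper determines minimal data rates for the exponential stabilization of nonlinear control systems to invariant sets with complicated dynamics. The usual route to such results leads through an entropy. One counts the controls required on $[0,\tau]$, takes the growth rate in $\tau$, and shows that every channel of larger capacity suffices. For set invariance this program goes back to Nair, Evans, Mareels and Moran \cite{NEMM} and to Colonius and Kawan \cite{CK}, cf.\ the monograph Kawan \cite{K13}. Liberzon and Mitra \cite{LM} treat exponential state estimation. Colonius \cite{C12} introduced an entropy for exponential stabilization of an equilibrium, computed it for linear systems and related it to bit rates. Colonius and Hamzi \cite{CH} extended this stabilization entropy $\hs$ to compact target sets $\Lambda$ and $\mathcal{KL}$-functions, and added the practical stabilization entropy $\hps$. They give bounds in terms of Lipschitz constants and the divergence. Among the problems they leave open are formulas for nonlinear systems, the existence of a gap between $\hps$ and $\hs$, and the relation to data rates.

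For chaotic targets the closest result is due to Kawan \cite{K20}. In discrete time he shows that the escape rate of a hyperbolic set is a lower bound for the data rate needed to stabilize to it, and that the bound is attained for periodic orbits and attractors. No rate of convergence is prescribed there.

Our purpose is to solve the three problems above for horseshoes, and to show that for exponential stabilization the usual route fails. Let $\bs$ be the minimal data rate. Consider a control-affine system in $\R^3$ whose drift has a horseshoe $\Lambda$. Suppose that drift and control vector fields are linearly independent on $\Lambda$, and that the linearization is controllable up to the flow direction. An example is a periodically forced oscillator with a force as input. For an invariant probability measure $\mu$ on $\Lambda$ let $h(\mu)$ be the entropy and $\lambda^u(\mu)>0>-\lambda^s(\mu)$ the Lyapunov exponents. Let $\gamma^u,\gamma^s\in(0,1)$ be the dimensions of $\Lambda$ in the unstable and the stable direction. For initial states in a small compact neighborhood of $\Lambda$ and the $\mathcal{KL}$-function $Me^{-\alpha t}r$ with $M$ large, Theorem \ref{main} gives
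\begin{align*}
\hps&=\min_\mu\big\{\lambda^u(\mu)-h(\mu)\big\},\\
\hs&=\min_\mu\big\{\lambda^u(\mu)-h(\mu)+\alpha(1-\gamma^u)+(1-\gamma^s)(\alpha-\lambda^s(\mu))^+\big\},\\
\bs&=\min_\mu\Big\{\lambda^u(\mu)-h(\mu)+\alpha\Big(1-\frac{h(\mu)}{\lambda^u(\mu)}\Big)+(1-\gamma^s)(\alpha-\lambda^s(\mu))^+\Big\}.
\end{align*}
The first number is also the minimal data rate for practical stabilization. In contrast, $\hps<\hs<\bs$ holds for every $\alpha>0$ as soon as three closed orbits have exponent pairs which are not collinear. With a capacity below $\bs$, only a set of initial states of Lebesgue measure zero can be made to converge at rate $\alpha$.

The second gap has a simple origin. A state within $e^{-\alpha t}$ of a horseshoe determines its itinerary far beyond time $t$. If the horizon ends at $t$, this part of the itinerary is never run through, and it can be chosen just to make the approach cheap. A controller which has to go on must later follow it, and must pay for its instability.

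Part of our analysis needs no hyperbolicity. Suppose that the controls, too, have to decay at rate $\alpha$, and that some open set of initial states is to be stabilized. Under the controllability assumption, Theorem \ref{variational} gives the minimal data rate for every compact invariant set $\Lambda\subset\R^d$ when $\alpha$ exceeds all contraction rates. It equals $\alpha(d-\dim_H\Lambda)+O(1)$ for $\alpha\to\infty$.

Our upper bounds use random lists of controls. Their static counterpart is a theorem of Keleti and M\'ath\'e \cite{KM}: a Borel set in $\R^d$ of Hausdorff dimension greater than $s$ has a sum with nonvoid interior with some compact set of upper box dimension $d-s$. Transmitting the index of a suitable sample in a random list is a device from information theory, cf.\ Harsha, Jain, McAllester and Radhakrishnan \cite{HJMR}. Exponentially shrinking Bowen balls were introduced by Thieullen \cite{T} and applied to state estimation by Kawan \cite{K18}. Related entropies of hyperbolic systems are computed by Dong and Qiao \cite{DQ} and by Chen, Xie and Zhou \cite{CXZ}. Our lower bounds use volume estimates in the tradition of Bowen and Ruelle \cite{BR}, as does \cite{K20}.

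Section \ref{S2} recalls the entropies and defines the data rates. Section \ref{S3} proves an upper bound for arbitrary compact invariant sets and the variational formula. Section \ref{S4} proves the formulas for conformal horseshoes in any dimension. Section \ref{S5} analyzes the gaps and gives examples, and Section \ref{S6} lists open questions. Two auxiliary lemmas are proved in an appendix.

\textbf{Notation.} We write $\vol$ for Lebesgue outer measure, $\dim_H$ for Hausdorff dimension, $d(x,A)$ for the distance from $x$ to $A$, and $s^+=\max(s,0)$. Logarithms are natural. The letter $K$ denotes positive constants which may change from line to line, and $A\asymp B$ means $A/K\le B\le KA$. A $\mathcal{KL}$-function $\zeta(r,t)$ is continuous, vanishes for $r=0$, increases strictly in $r$, and for $r>0$ decreases strictly to $0$ in $t$.

\section{Entropy and data rate notions}\label{S2}

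Our systems have the form
\begin{equation}\label{sys}
\dot x(t)=f(x(t),u(t)),\qquad u(t)\in U,
\end{equation}
where $f:\R^d\times\R^m\to\R^d$ is $C^2$ and $U$ is a compact neighborhood of $0$. The set of measurable controls $u:[0,\infty)\to U$ is $\cU$, and the solutions are $\varphi(t,x,u)$. Only a bounded part of the state space matters, so we assume that $f(x,u)=0$ for large $\|x\|$. Let $\Phi_t$ be the flow for $u=0$. Throughout, $\Lambda$ is a nonvoid compact set with $\Phi_t\Lambda=\Lambda$ for all $t$. For continuous $g:\Lambda\to\R$ we put $g_t(y)=\int_0^tg(\Phi_sy)\,ds$.

Fix a compact set $\Gamma\subset\R^d$ and a $\mathcal{KL}$-function $\zeta$. For $\varepsilon>0$ and $0<\tau\le\infty$, call $\cS\subset\cU$ \emph{$(\tau,\varepsilon)$-spanning} if for each $x\in\Gamma$ some $u\in\cS$ satisfies
\begin{equation}\label{span}
d(\varphi(t,x,u),\Lambda)\le\zeta(d(x,\Lambda)+\varepsilon,t)\quad\text{for all finite }t\in[0,\tau].
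\end{equation}
Call it \emph{practically} $(\tau,\varepsilon)$-spanning if this holds with $\varepsilon$ added to the right hand side. Let $\cS_t$ be the set of restrictions to $[0,t]$ of the elements of $\cS$, and let
\[
b(\cS)=\varlimsup_{t\to\infty}\frac1t\log\#\cS_t .
\]

\begin{definition}
The \emph{stabilization entropy} and the \emph{minimal data rate} are
\begin{align*}
\hs(\zeta,\Gamma,\Lambda)&=\lim_{\varepsilon\to0}\varlimsup_{\tau\to\infty}\frac1\tau\log\inf\{\#\cS:\cS\text{ is }(\tau,\varepsilon)\text{-spanning}\},\\
\bs(\zeta,\Gamma,\Lambda)&=\lim_{\varepsilon\to0}\inf\{b(\cS):\cS\text{ is }(\infty,\varepsilon)\text{-spanning}\}.
\end{align*}
Practically spanning sets define $\hps(\zeta,\Gamma,\Lambda)$ and $\bps(\zeta,\Gamma,\Lambda)$ in the same way.
\end{definition}

The entropies are those of \cite{CH}, and the data rates are in the spirit of the bit rates in \cite{C12}. Clearly $\hps\le\hs\le\bs$ and $\hps\le\bps$.

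To justify the name, consider a \emph{coder-controller of capacity $C$}. The coder observes the state and produces a stream of bits. At time $t$ the first $\lfloor K+Ct/\log2\rfloor$ bits have arrived, for some constant $K$, and they determine the control up to time $t$.

\begin{lemma}
The set $\cS$ of controls generated by a coder-controller of capacity $C$ satisfies $b(\cS)\le C$. Conversely, if $C>b(\cS)$, every assignment of controls in $\cS$ to initial states is realized by a coder-controller of capacity $C$.
\end{lemma}

\begin{proof}
The first claim follows by counting bit strings. For the second choose $C_0\in(b(\cS),C)$ and $\Delta>\log2/(C-C_0)$. The sets $\cS_{n\Delta}$ are the levels of a tree. Give each vertex of level $n$ the weight $e^{-C_0n\Delta}$, and let $\Theta(v)<\infty$ be the total weight of $v$ and its descendants. By Kraft's inequality the children $v'$ of $v$ have a prefix code with lengths $\lceil\log_2(\Theta(v)/\Theta(v'))\rceil$. The coder sends the code words along the branch of the assigned control. The first $n$ of them are needed at time $(n-1)\Delta$. Their total length is at most $\log_2\Theta(\mathrm{root})+C_0n\Delta/\log2+n$, which is at most $K+C(n-1)\Delta/\log2$.
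\end{proof}

We use the following controllability assumption.
\begin{itemize}
\item[(C)] There is $\tau_0>0$ such that for every $y\in\Lambda$ the linear system
\[
\dot z=f_x(\Phi_ty,0)z+f_u(\Phi_ty,0)v+f(\Phi_ty,0)v_0
\]
with inputs $(v,v_0)\in\R^m\times\R$ is controllable on $[0,\tau_0]$.
\end{itemize}
This is the linearization of the \emph{extended system} $\dot x=(1+u_0)f(x,u)$, $|u_0|\le1/2$, whose solutions we denote by $\hat\varphi$. A control $(u,u_0)$ of the extended system defines a control $\tilde u\in\cU$ by
\begin{equation}\label{timechange}
\tilde u\Big(t+\int_0^tu_0(s)\,ds\Big)=u(t).
\end{equation}
For every initial state, the two trajectories agree up to this change of time.

\begin{lemma}\label{linear}
Assume (C). There are bounded inputs $v_\xi$ of the extended system, linear in $\xi\in\R^l$ and vanishing after time $\tau_0$, and surjective linear maps $G_y:\R^l\to\R^d$, continuous in $y\in\Lambda$, such that for small $\xi$
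\begin{align}
\|\hat\varphi(t,x,v_\xi)-\Phi_ty\|&\le Ke^{Kt}(\|x-y\|+\|\xi\|),&&t\ge0,\label{lin1}\\
\|\hat\varphi(t,x,v_\xi)-\Phi_ty-D\Phi_t(y)(x-y+G_y\xi)\|&\le Ke^{Kt}(\|x-y\|+\|\xi\|)^2,&&t\ge\tau_0.\label{lin2}
\end{align}
If $\|x-y\|\le1/K$, there is $\xi$ with $\|\xi\|\le K\|x-y\|$ and $\hat\varphi(t,x,v_\xi)=\Phi_ty$ for $t\ge\tau_0$.
\end{lemma}

\begin{proof}
For each $y$, there are $d$ bounded inputs whose responses at time $\tau_0$ in (C) span $\R^d$. They also work near $y$. By compactness finitely many inputs work for all $y$. Let $v_\xi$ be their linear combinations, and let $D\Phi_{\tau_0}(y)G_y\xi$ be the response to $v_\xi$. Taylor's formula and Gronwall's lemma give the estimates. The implicit function theorem gives the last claim.
\end{proof}

\section{Bounds for the data rate}\label{S3}

We first construct controls for an arbitrary compact invariant set, and then show in two cases that the construction is optimal.

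For a matrix $A$ with singular values $\sigma_i$ let $\omega(A)=\prod_i\max(1,\sigma_i)$. A continuous function $\psi:\Lambda\to\R$ is an \emph{$\alpha$-majorant} if
\[
\omega(e^{\alpha t}D\Phi_t(y))\le Ke^{\psi_t(y)}\quad\text{for all }y\in\Lambda,\ t\ge0.
\]
For a Borel probability measure $\nu$ on $\Lambda$ put
\[
B^\alpha_t(y)=\{z\in\Lambda:\|\Phi_sz-\Phi_sy\|\le e^{-\alpha s}\text{ for }0\le s\le t\},\qquad
Q_t(\nu)=\sup_{y\in\Lambda}\nu(B_t^\alpha(y))\,e^{\psi_t(y)}.
\]
The measure $\nu$ need not be invariant.

\begin{theorem}\label{upper}
Assume (C). Let $0<\beta<\alpha$, $\delta>0$, $y_0\in\Lambda$, and let $\psi$ be an $\alpha$-majorant. Then $y_0$ has an open neighborhood $V\subset\R^d$ such that for every probability measure $\nu$ on $V\cap\Lambda$ there is $\cS\subset\cU$ with the following properties.

(i) For each $x\in V$ some $u\in\cS$ satisfies $d(\varphi(t,x,u),\Lambda)+\|u(t)\|\le\delta e^{-\beta t}$ for all $t\ge0$.

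(ii) For every $\eta>0$ and $t\ge0$ one has $\#\cS_t\le K_\eta e^{\eta t}Q_t(\nu)$, with $K_\eta$ independent of $\nu$.
\end{theorem}

\begin{proof}
We may take $\delta$ so small that controls of size $\delta$ are admissible and $\delta\le\beta$. It suffices to treat the extended system. Indeed, by (i) the change of time in \eqref{timechange} then differs from the identity by at most $1$. This costs a factor $e^\beta$ in (i), and a constant in (ii) since $Q_{t+1}\le KQ_t$.

Let $V$ be a ball about $y_0$ so small that for $x\in V$ and $y\in V\cap\Lambda$ the steering in Lemma \ref{linear} satisfies (i) with $\delta/2$ in place of $\delta$.

\emph{Step 1: Cells.} Put $t_k=k^2$, $N_k=t_{k+1}-t_k$ and $\rho_k=e^{-\alpha t_k-Lk}$. Here $L$ is so large that, for $k\ge1$,
\[
\|y-z\|\le\rho_k\quad\text{implies}\quad\|\Phi_sy-\Phi_sz\|\le e^{-\alpha(t_k+s)}\text{ for }0\le s\le N_k .
\]
Let $k_0$ be large. In Steps 1 and 2, constants do not depend on $k$, $k_0$ or $\nu$.

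Partition $V\cap\Lambda$ into at most $e^{Kk_0^2}$ Borel sets so small that, for $k=k_0$, each of them satisfies
\begin{equation}\label{cell}
\operatorname{diam}\Phi_{t_k}P\le\rho_k\quad\text{and}\quad P\subset B^\alpha_{t_k}(y)\text{ for all }y\in P.
\end{equation}
Call this partition $\cP_{k_0}$. To obtain $\cP_{k+1}$, take a grid of cubes of diameter $\rho_{k+1}$ and divide each $P\in\cP_k$ into \emph{children} according to the cube which contains $\Phi_{t_{k+1}}y$. Then \eqref{cell} holds for all $P\in\cP_k$, $k\ge k_0$, and $\#\cP_k\le e^{Kk^3}$. For $P\in\cP_k$ pick $y_P\in P$ and set
\[
z_P=\Phi_{t_k}y_P,\qquad A_P=D\Phi_{N_k}(z_P),\qquad\Omega_P=\omega(e^{\alpha N_k}A_P).
\]

\emph{Step 2: One list for all cells.} We claim that for every $k\ge k_0$ there are controls $v_{k,1},v_{k,2},\dots$, of the form $v_\xi$ with $\|\xi\|\le K\rho_k$, with the following property. Whenever $P\in\cP_k$, $\nu(P)>0$ and $\|x-z_P\|\le\rho_k$, there are a child $P'$ and an index $i\ge1$ with
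\begin{equation}\label{list}
\|\hat\varphi(N_k,x,v_{k,i})-z_{P'}\|\le\rho_{k+1}\quad\text{and}\quad i\le n(P'):=\Big\lfloor k^4\,\Omega_P\frac{\nu(P')}{\nu(P)}\Big\rfloor .
\end{equation}

Let $\xi$ be uniformly distributed in a ball of $\R^l$ so large that, for all $y\in\Lambda$, the vector $G_y\xi$ has density at least $1/K$ on the ball of radius $3$. Fix $P$ and $x$. Say that $\xi$ \emph{hits} the child $P'$ if $\hat\varphi(N_k,x,v_{\rho_k\xi})$ is within $\rho_{k+1}/2$ of $z_{P'}$. The point $z'=\Phi_{t_k}y_{P'}$ is within $\rho_k$ of $z_P$. Applying \eqref{lin2} at $z_P$, to $(x,\rho_k\xi)$ and to $(z',0)$, gives
\[
\hat\varphi(N_k,x,v_{\rho_k\xi})-z_{P'}=\rho_kA_PX+O(e^{Kk}\rho_k^2),\qquad X=\frac{x-z'}{\rho_k}+G_{z_P}\xi .
\]
The error is below $\rho_{k+1}/4$ if $k_0$ is large. So $\xi$ hits $P'$ if $\|e^{\alpha N_k}A_PX\|\le e^{-L}/4$. The density of $X$ is at least $1/K$ on the unit ball. By the singular value decomposition, $P'$ is therefore hit with probability at least $1/(K\Omega_P)$.

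The points $z_{P'}$ lie in different cubes, so one $\xi$ hits at most $K$ children. Hence the probability of hitting at least one of $j$ given children is at least $j/(K\Omega_P)$. In particular $P$ has at most $K\Omega_P$ children, and so $\sum_{P'}n(P')\ge(k^4-K)\Omega_P$.

Now take independent copies $\xi_1,\xi_2,\dots$. The probability that no $\xi_i$ hits a child with $n(P')\ge i$ is at most
\[
\prod_{i\ge1}\Big(1-\frac{\#\{P':n(P')\ge i\}}{K\Omega_P}\Big)\le\exp\Big(-\frac{\sum_{P'}n(P')}{K\Omega_P}\Big)\le e^{-k^4/K}.
\]
Let $x$ run through a net in the ball $\|x-z_P\|\le\rho_k$, so fine that replacing a state by a nearest net point moves the endpoint by at most $\rho_{k+1}/2$ under every control. At most $e^{Kk}$ net points are needed. There are thus at most $e^{Kk^3}$ pairs $(P,x)$. If $k_0$ is large, some realization succeeds for all of them, and $v_{k,i}=v_{\rho_k\xi_i}$ proves the claim.

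\emph{Step 3: The controls.} Fix $k_0$ so large that also the right hand side of \eqref{lin1}, on the $k$th block, and the size of $v_{k,i}$ add up to at most $\delta e^{-\beta t_{k+1}}$ for $k\ge k_0$. This is possible since both are at most $Ke^{Kk}\rho_k$ and $\beta<\alpha$.

Let $P_{k_0}\in\cP_{k_0}$ have maximal measure. Steer the points of a fine net in $V$ to the orbit of $y_{P_{k_0}}$ by Lemma \ref{linear}. The resulting controls bring every $x\in V$ within $\rho_{k_0}$ of $z_{P_{k_0}}$ at time $t_{k_0}$ and respect (i) until then. Their number is bounded independently of $\nu$. Now apply \eqref{list} on the intervals $[t_k,t_{k+1}]$ in turn. This produces cells $P_{k_0}\supset P_{k_0+1}\supset\dots$ and indices $i_{k_0},i_{k_0+1},\dots$. The cells have positive measure because $n(P')\ge1$. Let $\cS$ consist of the controls so obtained. Then (i) holds.

\emph{Step 4: Counting.} Let $y\in P_k$. By \eqref{cell}, the choice of $L$ and uniform continuity of $\psi$, we have $\log\Omega_{P_j}\le\psi_{N_j}(\Phi_{t_j}y)+o(N_j)$ for $k_0\le j<k$. The measures in \eqref{list} telescope, so
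\[
\prod_{j=k_0}^{k-1}i_j\le\frac{\nu(P_k)}{\nu(P_{k_0})}\prod_{j=k_0}^{k-1}j^4\Omega_{P_j}\le Y:=e^{o(t_k)}Q_{t_k}(\nu),
\]
uniformly in $\nu$. Here $1\le Y\le e^{Kt_k}$. The number of such tuples of indices is at most
\[
Y\Big(\sum_{i\le Y}\frac1i\Big)^k\le Y(1+\log Y)^k=Ye^{o(t_k)}.
\]
This proves (ii) for $t=t_k$, $k>k_0$. For other $t$ use the next such $t_k$ and $Q_{t_k}\le e^{K(t_k-t)}Q_t$.
\end{proof}

Lower bounds require a volume estimate. A control is \emph{$\delta$-small} on an interval if each transition map of \eqref{sys} over a subinterval of length $s\le1$ is $\delta$-close to $\Phi_s$ in the $C^1$ norm. A \emph{$\delta$-time change} is a function $\theta$ with $\theta(0)=0$ such that $\theta(t)-t$ has Lipschitz constant at most $\delta$. A curve $x(\cdot)$ is \emph{$\delta$-shadowed} by $y\in\Lambda$ if $\|x(t)-\Phi_{\theta(t)}y\|\le\delta$ for some $\delta$-time change $\theta$. For fixed $y$, $\theta$ and $\delta$-small $u$, we call
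\[
Z=\{x:\|\varphi(t,x,u)-\Phi_{\theta(t)}y\|\le\delta\text{ for }0\le t\le T\}
\]
a \emph{$\delta$-tube} of length $T$ about $y$.

Let $\R^d=E_y\oplus F_y$, $y\in\Lambda$, be a continuous invariant splitting such that the product $\|D\Phi_t|F_y\|\,\|(D\Phi_t|E_y)^{-1}\|$ tends to $0$ uniformly. We admit $F=0$. Write $v=v^E+v^F$ and $J_t(y)=|\det(D\Phi_t(y)|E_y)|$.

\begin{lemma}\label{tube}
For every $\eta>0$ there are $\delta,K>0$ such that every $\delta$-tube $Z$ of length $T$ about $y$ has the following properties.

(i) For each ball $B$ of radius $\rho$,
\[
\vol\{x\in Z:\varphi(T,x,u)\in B\}\le Ke^{\eta T}\rho^{\dim E}/J_T(y).
\]

(ii) Suppose that $\|D\Phi_t|F_z\|\le K_0e^{-g_t(z)}$ for all $z\in\Lambda$, $t\ge0$, with a given continuous $g$. If $x,x'\in Z$ and $v=\varphi(T,x,u)-\varphi(T,x',u)$ satisfies $\|v^E\|<\|v^F\|$ for the splitting at $\Phi_{\theta(T)}y$, then $\|v\|\le Ke^{\eta T-g_T(y)}$.
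\end{lemma}

The proof is in the appendix. We consider the following two cases for $\alpha>0$.
\begin{itemize}
\item[(a)] There is $\alpha'<\alpha$ with $\|D\Phi_{-t}\|\le Ke^{\alpha't}$ on $\Lambda$ for $t\ge0$. Then $E=\R^d$.
\item[(b)] The set $\Lambda$ is a locally maximal hyperbolic set without equilibria, with splitting $E^u\oplus E^0\oplus E^s$, and there is $\alpha'>\alpha$ with $\|D\Phi_t|E^s\|\le Ke^{-\alpha't}$ for $t\ge0$. Then $E=E^u\oplus E^0$ and $F=E^s$.
\end{itemize}
Every compact invariant set satisfies (a) for large $\alpha$. Let $A_\alpha(\cS)$ be the set of $x\in\R^d$ for which some $u\in\cS$ gives
\begin{equation}\label{decay}
d(\varphi(t,x,u),\Lambda)+\|u(t)\|=O(e^{-\alpha t}).
\end{equation}
Let $b_\loc(\alpha,\Lambda)$ be the infimum of $b(\cS)$ over all $\cS$ for which $A_\alpha(\cS)$ has nonvoid interior.

\begin{lemma}\label{phase}
In cases (a) and (b), \eqref{decay} implies $\|\varphi(t,x,u)-\Phi_ty\|=O(e^{-\alpha t})$ for some $y\in\Lambda$.
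\end{lemma}

This form of weighted shadowing (cf.\ Pilyugin \cite{P}) is also proved in the appendix.

\begin{theorem}\label{variational}
Assume (C), and (a) or (b). Then
\[
b_\loc(\alpha,\Lambda)=\alpha\dim E+\inf_\nu\varlimsup_{t\to\infty}\frac1t\log\sup_{y\in\Lambda}\nu(B^\alpha_t(y))J_t(y),
\]
where $\nu$ ranges over the Borel probability measures on $\Lambda$. If $b(\cS)<b_\loc(\alpha,\Lambda)$, then $A_\alpha(\cS)$ has Lebesgue measure zero.
\end{theorem}

\begin{proof}
Let $\alpha_1$ be slightly larger than $\alpha$. For $t\ge0$ the maps $e^{\alpha_1t}D\Phi_t$ are uniformly bounded on $F$ and have uniformly bounded inverses on $E$. Hence $\psi=\alpha_1\dim E+\frac{d}{dt}\big|_{t=0}\log J_t$ is an $\alpha_1$-majorant. Given $\nu$, apply Theorem \ref{upper} with the rates $\alpha<\alpha_1$, a point $y_0$ in the support of $\nu$, and the normalized restriction of $\nu$ to $V$. Since $B^{\alpha_1}_t\subset B^\alpha_t$, letting $\alpha_1\to\alpha$ gives ``$\le$''.

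Conversely, let $b(\cS)<\infty$ and $\vol A_\alpha(\cS)>0$. Add to $\cS$ all controls whose restrictions lie in $\cS_t$ for every $t$. This does not change $b(\cS)$, and it makes $\cS$ compact as an inverse limit of finite sets. For $M\in\mathbb N$ the triples $(x,u,y)\in\R^d\times\cS\times\Lambda$ with
\[
\|\varphi(t,x,u)-\Phi_ty\|\le Me^{-\alpha t},\qquad\|u(t)\|\le Me^{-\alpha t}\qquad(t\ge0)
\]
form a compact set. By Lemma \ref{phase}, for some $M$ its projection $A$ to $\R^d$ has positive measure. Choose a Borel selection $x\mapsto y(x)$, and let $\nu$ be the image of normalized Lebesgue measure on $A$.

If $y(x)\in B^\alpha_T(y)$, the trajectory of $x$ is within $(M+1)e^{-\alpha t}$ of $\Phi_ty$ for $t\le T$. Given $\eta$, it thus runs in a $\delta$-tube with $\theta(t)=t$ from some time $t_1$ on, where $t_1$ is independent of $x,y,T$. The transition maps up to time $t_1$ distort volume by a bounded factor. Applying Lemma \ref{tube}(i) to each element of $\cS_T$ which occurs, we get
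\[
\nu(B^\alpha_T(y))\le K\,\#\cS_T\,e^{\eta T}e^{-\alpha T\dim E}/J_T(y).
\]
So $b(\cS)$ is at least the right hand side of the formula. Both assertions follow.
\end{proof}

\begin{corollary}
Let $\Lambda$ be any compact invariant set satisfying (C), and let $\ell$ be a Lipschitz constant of $f(\cdot,0)$. Then for $\alpha>\ell$
\[
|b_\loc(\alpha,\Lambda)-\alpha(d-\dim_H\Lambda)|\le2d\ell .
\]
\end{corollary}

\begin{proof}
Case (a) holds and $|\log J_t|\le d\ell t$. The set $B^\alpha_t(y)$ lies between the closed balls $B(y,\rho)$ in $\Lambda$ with radii $e^{-(\alpha+\ell)t}$ and $e^{-(\alpha-\ell)t}$. By Frostman's lemma \cite[Theorem 8.8]{M},
\[
\dim_H\Lambda=\sup_\nu\varliminf_{\rho\to0}\frac{\log\sup_y\nu(B(y,\rho))}{\log\rho}.
\]
Insert these facts in Theorem \ref{variational}.
\end{proof}

\begin{remark}
If the flow on $\Lambda$ is chain transitive, a whole neighborhood of $\Lambda$ can be stabilized at every data rate above $b_\loc(\alpha,\Lambda)$ in Theorem \ref{variational}. Indeed, by Lemma \ref{linear} the jumps of a fine chain can be realized by controls. So finitely many controls bring a compact neighborhood of $\Lambda$ into $V$.
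\end{remark}

\section{Formulas for horseshoes}\label{S4}

We now return to the spanning condition \eqref{span}, which asks for no decay of the controls.

By a \emph{horseshoe} we mean a topologically transitive, locally maximal hyperbolic set $\Lambda$ of the flow which has topological dimension one, contains no equilibrium and is not a single closed orbit. It is \emph{conformal} if $D\Phi_t$ is conformal on $E^u$ and on $E^s$ for some Riemannian metric. This is automatic for $d=3$. There are then H\"older functions $\lambda^u,\lambda^s$ on $\Lambda$ with
\[
\|D\Phi_t(y)v\|\asymp e^{\lambda^u_t(y)}\|v\|\ \ (v\in E^u_y),\qquad\|D\Phi_t(y)v\|\asymp e^{-\lambda^s_t(y)}\|v\|\ \ (v\in E^s_y).
\]
After averaging over a long time interval, both are positive. For an invariant probability measure $\mu$ on $\Lambda$ let $h(\mu)$ be the entropy of $\Phi_1$. For $*\in\{u,s\}$ put
\[
\lambda^*(\mu)=\int\lambda^*\,d\mu,\qquad d^*=\dim E^*,\qquad\gamma^*=\max_\mu\frac{h(\mu)}{\lambda^*(\mu)},\qquad c^*=d^*-\gamma^*.
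\]
Then $\dim_H\Lambda=1+\gamma^u+\gamma^s$ by Pesin and Sadovskaya \cite{PS}. Since $\Lambda$ is neither an attractor nor a repeller, $c^u,c^s>0$ by \cite{BR}. Define
\begin{align*}
H(\alpha,\mu)&=d^u\lambda^u(\mu)-h(\mu)+\alpha c^u+c^s(\alpha-\lambda^s(\mu))^+,\\
R(\alpha,\mu)&=d^u\lambda^u(\mu)-h(\mu)+\alpha\Big(d^u-\frac{h(\mu)}{\lambda^u(\mu)}\Big)+c^s(\alpha-\lambda^s(\mu))^+ .
\end{align*}
Let $H(\alpha)$ and $R(\alpha)$ be the minima over $\mu$. They exist because $h$ is upper semicontinuous, and they are continuous in $\alpha$. The common value $H(0)=R(0)$ is the escape rate of $\Lambda$. We use two further assumptions.
\begin{itemize}
\item[(T)] One has $f(x,u)=f_0(x)+\sum_{i=1}^mu_if_i(x)$, and $f_0(y),\dots,f_m(y)$ are linearly independent for every $y\in\Lambda$.
\item[(S)] Every $x\in\Gamma$ can be steered into $\Lambda$ in finite time along a trajectory which satisfies $d(\varphi(t,x,u),\Lambda)\le\zeta(d(x,\Lambda),t)$.
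\end{itemize}
By Lemma \ref{linear}, (C) implies (S) if $\Gamma$ lies in a small neighborhood of $\Lambda$ and $\zeta(r,t)=Me^{-\alpha t}r$ with $M$ large.

\begin{theorem}\label{main}
Let $\Lambda$ be a conformal horseshoe and let $\Gamma$ be compact with positive Lebesgue measure. Let $\zeta$ be a $\mathcal{KL}$-function with $\lim_{t\to\infty}\frac1t\log\zeta(r,t)=-\alpha$ for all $r>0$, where $0\le\alpha<\infty$. If (C), (T) and (S) hold, then
\[
\hps(\zeta,\Gamma,\Lambda)=\bps(\zeta,\Gamma,\Lambda)=H(0),\qquad\hs(\zeta,\Gamma,\Lambda)=H(\alpha),\qquad\bs(\zeta,\Gamma,\Lambda)=R(\alpha).
\]
Moreover, if $\alpha>0$ and $b(\cS)<R(\alpha)$, then the $x\in\R^d$ for which some $u\in\cS$ gives $d(\varphi(t,x,u),\Lambda)=O(e^{-\alpha t})$ form a set of Lebesgue measure zero.
\end{theorem}

\subsection{Facts from hyperbolic dynamics}

We collect the classical results used in the proof. A general reference is Fisher and Hasselblatt \cite{FH}.

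\textbf{(H1) Coding} \cite{B72,PS}. The flow on $\Lambda$ is the suspension of a transitive two-sided subshift of finite type $(\Sigma,\sigma)$, embedded by a map $\pi$ into finitely many smooth transversal discs. Write $[a,s]=\Phi_s\pi(a)$, and let $T_n(a)$ be the $n$th return time. For an admissible word $w=a_0\dots a_n$ let $T(w)$ and $L^*(w)$ be the minima of $T_n(a)$ and $\lambda^*_{T_n(a)}(\pi a)$ over the sequences $a$ beginning with $w$. By H\"older continuity these quantities vary over such $a$ by at most $K$.

Put $D^u(a,a')=e^{-L^u(w)}$ for the longest common word $w=a_0\dots a_n$ of $a$ and $a'$. Put $D^s(a,a')=e^{-L^s(w)}$ for the longest common word $w=a_{-n}\dots a_0$. The value is $1$ if $a_0\ne a_0'$, and $0$ if the common part is infinite. These are ultrametrics on the futures $(a_i)_{i\ge0}$ and the pasts $(a_i)_{i\le0}$. Let $s_0=1+\max T_1$. For the metric $D^u+D^s+|s-s'|$, the map $(a,s)\mapsto[a,s]$ is Lipschitz on $\Sigma\times[-s_0,s_0]$. On a ball of fixed radius about any point of this set it is bi-Lipschitz onto a neighborhood in $\Lambda$, with uniform constants. This is bounded distortion along stable and unstable manifolds, combined with their transversality. We call
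\[
W(a)=\{[a',s]:D^u(a,a')=0,\ |s|\le s_0\}
\]
a \emph{plaque}. It lies in a bounded number of local center-stable manifolds, and the Hausdorff distance of $W(a)$ and $W(a')$ is at most $KD^u(a,a')$.

\textbf{(H2) Regularity} \cite{B75,PS}. There are Gibbs measures on the futures and on the pasts which give each $D^*$-ball of radius $\rho\le1$ a mass $\asymp\rho^{\gamma^*}$. Hence $\Lambda$ lies within $\rho$ of a union of $K\rho^{-\gamma^u}$ plaques. Also, a subset of $\Lambda\cap W^s_\loc(z)$ of diameter $\rho'$ is covered by $K\max(1,\rho'/\rho)^{\gamma^s}$ balls of radius $\rho$. Here $W^s_\loc(z)$ is the local strong stable manifold.

\textbf{(H3) Counting.} For $T(w)\ge1$, the pairs $(p(w),q(w))=(L^u(w),L^s(w))/T(w)$ lie in a compact subset of $(0,\infty)^2$. For every continuous function $F$ on $(0,\infty)^2$,
\[
\varlimsup_{T\to\infty}\frac1T\log\sum_{T\le T(w)<T+1}e^{-T(w)F(p(w),q(w))}\le\max_\mu\big\{h(\mu)-F(\lambda^u(\mu),\lambda^s(\mu))\big\}.
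\]
Indeed, cover the range of $(p,q)$ by small closed squares. Up to a bounded factor, the words in one square correspond to a separated set. The construction in the proof of the variational principle (Walters \cite[Theorem 8.6]{W}) gives an invariant measure with exponents in that square and entropy at least their growth rate.

\textbf{(H4) Measures} \cite{B75,BR,EKW}. Every invariant measure is a weak limit of ergodic ones whose entropies converge to its entropy. It is also a weak limit of measures on closed orbits. Each H\"older function $g$ has a unique equilibrium state, i.e., a unique maximizer of $h(\mu)+\int g\,d\mu$. If two such functions have the same equilibrium state, their difference has the same average over all closed orbits.

\textbf{(H5) Shadowing} \cite{FH,P}. For $\delta>0$ there is $\delta'>0$ such that every finite or infinite trajectory which stays within $\delta'$ of $\Lambda$ and has a $\delta'$-small control is $\delta$-shadowed by a point of $\Lambda$. We always write this point as $[a,s]$ with $0\le s<T_1(a)$, and call $a$ an \emph{itinerary} of the trajectory.

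\subsection{Upper bounds}

\begin{lemma}\label{measures}
Let $\alpha,\eta>0$ and let $\mu$ be ergodic. There is an $\alpha$-majorant $\psi$ such that every nonvoid open subset of $\Lambda$ carries probability measures $\nu$ and $\nu_\tau$ (for large $\tau$) with
\[
\varlimsup_{t\to\infty}\frac1t\log Q_t(\nu)\le R(\alpha,\mu)+\eta,\qquad\varlimsup_{\tau\to\infty}\frac1\tau\log Q_\tau(\nu_\tau)\le H(\alpha,\mu)+\eta .
\]
\end{lemma}

\begin{proof}
Write $h,p,q$ for $h(\mu),\lambda^u(\mu),\lambda^s(\mu)$. By conformality
\[
\log\omega(e^{\alpha t}D\Phi_t)\le d^u(\lambda^u_t+\alpha t)+\alpha t+d^s(\alpha t-\lambda^s_t)^++K .
\]
Thus $\psi=d^u(\lambda^u+\alpha)+\alpha+d^s(\alpha-\lambda^s_n/n)^+$ is an $\alpha$-majorant for each $n$. By the ergodic theorem we can fix $n$ with
\begin{equation}\label{psi}
\int\psi\,d\mu\le d^u(p+\alpha)+\alpha+d^s(\alpha-q)^++\eta .
\end{equation}

Let $\hat\mu$ be the shift invariant measure corresponding to $\mu$. Apply the theorems of Birkhoff, Shannon--McMillan--Breiman and Egorov, and Abramov's formula. They give a set of futures of positive $\hat\mu$-measure, with a common first symbol, such that uniformly over their prefixes $w$, as $T(w)\to\infty$,
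\begin{equation}\label{typical}
p(w)\to p,\qquad q(w)\to q,\qquad-\frac{\log\hat\mu(w)}{T(w)}\to h,\qquad\frac{\psi_{T(w)}(\pi a)}{T(w)}\to\int\psi\,d\mu .
\end{equation}
Here $a$ is any sequence beginning with $w$.

Let $[a^0,s^0]$ be a point of the given open set. Restrict $\hat\mu$ to these futures, normalize, and prepend a fixed admissible word which begins with a long prefix of $a^0$. Call the result $\nu^u$. Let $\nu^s$ be the Gibbs measure on the pasts, conditioned on a small ball about the past of $a^0$. Let $\nu$ be the distribution of $[a,s]$, where the future of $a$, its past and $s$ are independent, with distributions $\nu^u$, $\nu^s$ and the uniform distribution on a short interval about $s^0$.

Suppose that $z=[a,s]$ and $z'=[a',s']$ lie in the support of $\nu$ and in the same set $B^\alpha_t(y)$. If the support is small enough, their orbits stay in common charts of (H1) up to time $t$. At time $t$ they are $2e^{-\alpha t}$-close. By (H1),
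\[
D^u(a,a')\le Ke^{-\alpha t-\lambda^u_t(z)},\qquad D^s(a,a')\le Ke^{-(\alpha t-\lambda^s_t(z))^+},
\]
and for given $a'$ the number $s'$ is confined to an interval of length $Ke^{-\alpha t}$. By \eqref{typical} the first inequality fixes a prefix $w$ with $T(w)=t(p+\alpha)/p+o(t)$. Using \eqref{typical} again and (H2), we obtain
\[
\log\nu(B^\alpha_t(y))\le-t\Big(\frac{p+\alpha}{p}\,h+\gamma^s(\alpha-q)^++\alpha\Big)+o(t).
\]
Also $\psi_t(y)=\psi_t(z)+o(t)=t\int\psi\,d\mu+o(t)$. All errors are uniform in $y$. With \eqref{psi} this is the first claim.

For $\nu_\tau$ we change only the distribution of the future. Draw it from $\nu^u$, keep the shortest prefix $w$ with $T(w)\ge\tau$, and continue according to the Gibbs measure on the futures, conditioned on starting with the last symbol of $w$. For $t=\tau$ large, the bound on $D^u$ fixes $w$ and confines the continuation to a ball of radius $Ke^{-\alpha\tau}$. This event has probability at most $\exp(-\tau(h+\alpha\gamma^u)+o(\tau))$. The other estimates are unchanged, and the second claim follows.
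\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
Fix $\varepsilon,\eta>0$, numbers $\alpha<\beta<\alpha_1$ and an ergodic $\mu$. Take $\psi$ from Lemma \ref{measures} for $\alpha_1$. By (S), a given $x\in\Gamma$ reaches some $y_0\in\Lambda$ at a time $t_0$. Choose $\delta$ with $\delta e^{-\beta t}\le\zeta(\varepsilon,t_0+t)$ for all $t\ge0$, and take $V$ from Theorem \ref{upper}. Along the trajectory of $x$ the inequality \eqref{span} is strict. So the same control takes a neighborhood of $x$ into $V$ and respects \eqref{span} on $[0,t_0]$. Continue with the controls of Theorem \ref{upper}, and cover $\Gamma$ by finitely many such neighborhoods.

The measures $\nu$ yield an $(\infty,\varepsilon)$-spanning set with $b(\cS)\le R(\alpha_1,\mu)+\eta$. The measures $\nu_{\tau-t_0}$ yield $(\tau,\varepsilon)$-spanning sets whose sizes grow with rate at most $H(\alpha_1,\mu)+\eta$, because $K_\eta$ in Theorem \ref{upper} does not depend on the measure. By (H4) and continuity in $\alpha_1$ we get $\bs\le R(\alpha)$ and $\hs\le H(\alpha)$. For practical spanning we may take $\delta=\varepsilon$ and arbitrarily small $0<\beta<\alpha_1$. Hence $\bps\le R(0)=H(0)$.
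\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{small}
Assume (T). For $\delta>0$ there is $\delta'>0$ such that every trajectory which stays within $\delta'$ of $\Lambda$ on an interval of length at least $1$ has a $\delta$-small control and is $\delta$-shadowed there.
\end{lemma}

\begin{proof}
By (H5) it suffices to show smallness on unit intervals. Take trajectories on $[0,1]$ whose distances to $\Lambda$ tend to $0$ uniformly. Along a subsequence the initial states converge and the controls converge weak$^*$ to some $u$. As the system is control-affine, the transition maps converge in $C^1$, uniformly in the initial and final time. The limit trajectory lies in $\Lambda$. Since $\Sigma$ is totally disconnected, it runs along one orbit, and its velocity is a multiple of $f_0$ almost everywhere. By (T), $u=0$. So the transition maps converge to those of the flow.
\end{proof}

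The next lemma says that a curve which stays close to $\Lambda$ forever is already committed to its itinerary. It has no counterpart at the end of a finite horizon.

\begin{lemma}\label{commit}
There are $\delta,K>0$ with the following property. Let a continuous curve $x(t)$, $t\ge0$, be $\delta$-shadowed by $[a,s]$ with time change $\theta$, and let $d(x(t),\Lambda)\le\rho$ for all $t\ge T$. Then $d(x(T),W(\sigma^na))\le K\rho$, where $T_n(a)\le s+\theta(T)<T_{n+1}(a)$.
\end{lemma}

\begin{proof}
We may assume $0<\rho\le\delta$. Let $z(t)\in\Lambda$ be nearest to $x(t)$. For $j\ge n$ let $I_j$ be the compact interval of all $t\ge T$ with $T_j(a)\le s+\theta(t)\le T_{j+1}(a)$. For $t\in I_j$ the point $z(t)$ is $2\delta$-close to $[\sigma^ja,s+\theta(t)-T_j(a)]$. In the chart about this point its first coordinate has the form $\sigma^ja(t)$, where $a(t)$ agrees with $a$ at the places $j-1,\dots,j+2$ if $\delta$ is small. At the common endpoint of $I_j$ and $I_{j+1}$ both definitions give the same $a(t)$.

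If $t,t'\in I_j$ are close enough, then $\|z(t)-z(t')\|\le3\rho$, hence $D^u(\sigma^ja(t),\sigma^ja(t'))\le K\rho$. Since $D^u$ is an ultrametric, this bound extends to all $t,t'\in I_j$. Put
\[
e_j=\sup_{t\in I_j}D^u(\sigma^ja(t),\sigma^ja)\le1.
\]
Prepending a symbol to a word increases $L^u$ by at least a fixed positive amount. Comparing at the common endpoint of $I_j$ and $I_{j+1}$, we find $e_j\le\max(K\rho,\kappa e_{j+1})$ with a fixed $\kappa<1$. Iteration gives $e_n\le K\rho$, and (H1) gives the claim.
\end{proof}

\begin{lemma}\label{volume}
For every $\eta>0$ there are $\delta,K>0$ with the following property. Let $w$ be a word with $T=T(w)\ge1$, let $u$ be $\delta$-small on $[0,T]$, let $W$ be a plaque and $\rho>0$. Let $Y$ consist of all $x$ whose trajectory is $\delta$-shadowed on $[0,T]$, with an itinerary beginning with $w$, and ends within $\rho$ of $W$. Then
\[
\vol Y\le Ke^{\eta T}\big(\rho e^{-L^u(w)}\big)^{d^u}\min\big(1,\rho e^{L^s(w)}\big)^{c^s}.
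\]
\end{lemma}

\begin{proof}
The $\delta$-time changes on $[0,T]$ can be approximated within $2\sqrt\delta$ by those with slopes $1\pm\delta$ on consecutive intervals of length $1/\sqrt\delta$. There are at most $2^{1+\sqrt\delta\,T}$ of these. Classify the points of $Y$ by this approximation, by the coordinate $s$ of the shadowing point up to $\sqrt\delta$, and by the $n_0$ symbols before $w$ and the $n_0+\lceil K\delta T\rceil$ symbols after it. If $n_0=n_0(\delta)$ is large, each class lies in one $K\sqrt\delta$-tube. For small $\delta$, the set $Y$ is thus covered by $Ke^{\eta T}$ tubes $Z$ to which Lemma \ref{tube} applies. Their base points $y$ satisfy $|\lambda^*_T(y)-L^*(w)|\le K$. We abbreviate $L^*=L^*(w)$.

Apply Lemma \ref{tube}(i) once with $E=E^u\oplus E^0$ and once with $E=\R^d$. The points of $Z$ which end in a given ball of radius $\rho$ have measure at most
\begin{equation}\label{ball}
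Ke^{\eta T}\rho\,(\rho e^{-L^u})^{d^u}\min(1,\rho e^{L^s})^{d^s}.
\end{equation}
If $\rho$ is bounded below, the claim follows from \eqref{ball} for one unit ball containing $\varphi(T,Z,u)$. So let $\rho$ be small.

The plaque $W$ lies within $\rho$ of a union of $K/\rho$ sets $\Lambda\cap W^s_\loc(z)$. Take two points of $\varphi(T,Z,u)$ within $2\rho$ of the same such set. Short chords of $W^s_\loc(z)$ are almost parallel to $E^s$. Hence either the two points are $K\rho$-close, or Lemma \ref{tube}(ii) with $F=E^s$ and $g=\lambda^s$ applies to them. Their distance is therefore at most $K(\rho+e^{\eta T-L^s})$. By (H2), the endpoints of the trajectories from $Y\cap Z$ are covered by
\[
K\rho^{-1}e^{\gamma^s\eta T}\min(1,\rho e^{L^s})^{-\gamma^s}
\]
balls of radius $\rho$. Multiply by \eqref{ball}, sum over the tubes, and rename $\eta$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{main}]
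\emph{The entropies.} Given $\eta$, take $\delta$ from Lemma \ref{volume} and $\delta'\le1$ from Lemma \ref{small}. Let $0\le\alpha_1<\alpha$, or $\alpha_1=0$. There is $t_1$, independent of $\tau$, such that \eqref{span} implies
\[
d(\varphi(t_1+t,x,u),\Lambda)\le\delta'e^{-\alpha_1t}\quad\text{for }0\le t\le\tau-t_1 .
\]
For practical spanning with $\varepsilon<\delta'/2$ the same holds with $\alpha_1=0$. Start the clock at $t_1$, which changes volumes by a bounded factor. Each trajectory then has an itinerary, and this has a prefix $w$ with $\tau-t_1-K\le T(w)\le\tau-t_1$. At time $T(w)$ the state is within $2\rho$ of one of $K\rho^{-\gamma^u}$ plaques, where $\rho=e^{-\alpha_1T(w)}$. By Lemma \ref{volume}, every spanning set satisfies
\[
\vol\Gamma\le K\,\#\cS\,e^{\eta\tau}\sum_w\exp\Big(-T(w)\big[d^up(w)+\alpha_1c^u+c^s(\alpha_1-q(w))^+\big]\Big),
\]
the sum being over these words. By (H3), $\#\cS$ grows with rate at least $H(\alpha_1)-\eta$. Hence $\hs\ge H(\alpha)$ and $\bps\ge\hps\ge H(0)$. For $\alpha=0$ this also gives $\bs\ge R(0)$.

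\emph{The data rate.} Let $\alpha>0$. It suffices to prove the last assertion of the theorem, since applying it to all smaller rates gives $\bs\ge R(\alpha)$. Choose $R_0$ with $b(\cS)<R_0<R(\alpha)$, and put
\[
g(p,q)=d^u-\frac{R_0-c^s(\alpha-q)^+}{p+\alpha},\qquad g(w)=g(p(w),q(w)).
\]
Since $R(\alpha,\mu)\ge R(\alpha)>R_0$, there is $\kappa>0$ with
\[
g(\lambda^u(\mu),\lambda^s(\mu))\ge\frac{h(\mu)}{\lambda^u(\mu)}+2\kappa\quad\text{for all }\mu .
\]
By (H3) with $F(p,q)=(g(p,q)-\kappa)p$,
\begin{equation}\label{summable}
\sum_{T(w)\ge1}e^{-(g(w)-\kappa)L^u(w)}<\infty .
\end{equation}

Let $\eta$ and then $\delta$ be small, so that Lemmas \ref{commit} and \ref{volume} apply, and take $\delta'$ from Lemma \ref{small}. Split the set in question according to an integer time after which the distance to $\Lambda$ is suitably small, and according to the control up to that time. There are countably many parts. Transition maps preserve null sets, and shifting time does not increase $b(\cS)$. So it suffices to show $\vol A=0$ for the set $A$ of all $x$ for which some $u\in\cS$ gives
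\[
d(\varphi(t,x,u),\Lambda)\le\delta'e^{-\alpha t}\quad\text{for all }t\ge0.
\]
For each $x\in A$ fix such a control and an itinerary $a^x$. Let $A(w)$ be the set of $x\in A$ for which $a^x$ begins with $w$.

Let $w$ be a long prefix of a sequence $a$, and let $T=T(w)$. Define its \emph{successor} $w'$ as the shortest prefix of $a$ with $L^u(w')\ge L^u(w)+\alpha T$. Then
\[
L^u(w')=(p(w)+\alpha)T+O(1).
\]
Let $x\in A(w')$. By Lemma \ref{commit} its state at time $T$ is within $Ke^{-\alpha T}$ of $W(\sigma^na^x)$, where $n$ differs from the length of $w$ by at most $K(1+\delta T)$. Both $a$ and $a^x$ begin with $w'$, so $D^u(\sigma^na,\sigma^na^x)\le Ke^{-(\alpha-K\delta)T}$. The constant multiplying $\delta$ does not depend on $\delta$. Thus the state is within $Ke^{-(\alpha-K\delta)T}$ of one of at most $KT$ plaques $W(\sigma^na)$. Lemma \ref{volume} gives
\[
\vol A(w')\le KT\,\#\cS_T\,e^{(\eta+K\delta)T}\exp\big(-d^uL^u(w')-c^s(\alpha-q(w))^+T\big).
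\]
We may assume $b(\cS)+\eta+K\delta<R_0$. Then for all sufficiently long $w$
\begin{equation}\label{successor}
\vol A(w')\le e^{-g(w)L^u(w')}.
\end{equation}

Call a word $v$ \emph{light} if $\vol A(v)\le e^{-(g(v)-\kappa)L^u(v)}$. Along any sequence $a$, follow the successors $w,w',w'',\dots$. As $g$ is bounded, infinitely many of these steps increase $g$ by at most $\kappa$. By \eqref{successor}, each such step ends in a light word. So every sequence has infinitely many light prefixes, and for every $N$ the sets $A(v)$ with $v$ light and of length at least $N$ cover $A$. By \eqref{summable}, $\vol A=0$.
\end{proof}

\begin{remark}\label{noT}
Assumption (T) was used only to make the controls $\delta$-small, and all controls are $\delta$-small if $U$ is small. So for general $f$, with the other assumptions of Theorem \ref{main}, the upper bounds hold for every $U$. For every $\eta>0$ the lower bounds hold up to $\eta$ once $U$ lies in a sufficiently small ball.
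\end{remark}

\section{Applications}\label{S5}

We decide when the three numbers in Theorem \ref{main} differ, and then give two classes of examples.

\subsection{The two gaps}

To a closed orbit in $\Lambda$ we assign the exponents $(\lambda^u,\lambda^s)$ of the invariant measure on it.

\begin{theorem}\label{gap}
Let the assumptions of Theorem \ref{main} hold with $\alpha>0$.

(i) One has $\hs\ge\hps+\alpha c^u>\hps$.

(ii) If the exponent pairs of three closed orbits are not collinear, then $\bs>\hs$.

(iii) Let $\alpha\le\min_\mu\lambda^s(\mu)$. Then $\hs=\hps+\alpha c^u$, and $\bs=\hs$ holds if and only if all closed orbits have the same exponent $\lambda^u$.
\end{theorem}

\begin{proof}
Assertion (i) and the first part of (iii) are read off from the formulas. Next,
\[
R(\alpha,\mu)-H(\alpha,\mu)=\alpha\Big(\gamma^u-\frac{h(\mu)}{\lambda^u(\mu)}\Big)\ge0,
\]
with equality only for the equilibrium state $\mu^u$ of $-\gamma^u\lambda^u$. Hence $R(\alpha)=H(\alpha)$ if and only if $\mu^u$ minimizes $H(\alpha,\cdot)$.

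Suppose that it does. Write $(\alpha-\lambda^s(\mu))^+=\max_{0\le\vartheta\le1}\vartheta(\alpha-\lambda^s(\mu))$. Entropy is affine and upper semicontinuous. By the minimax theorem there is $\vartheta\in[0,1]$ such that $\mu^u$ minimizes
\[
d^u\lambda^u(\mu)-\vartheta c^s\lambda^s(\mu)-h(\mu).
\]
In case (iii) we can take $\vartheta=0$. So $-d^u\lambda^u+\vartheta c^s\lambda^s$ and $-\gamma^u\lambda^u$ have the same equilibrium state. By (H4), $c^u\lambda^u-\vartheta c^s\lambda^s$ has the same average on all closed orbits. As $c^u>0$, this proves (ii) and the necessity in (iii).

Conversely, if all closed orbits have the same $\lambda^u$, then $\lambda^u(\mu)$ is constant by (H4). Then $\mu^u$ maximizes $h$, and in case (iii) it minimizes $H(\alpha,\cdot)$.
\end{proof}

By Remark \ref{noT}, the strict inequalities persist without (T) for all sufficiently small control ranges.

\begin{remark}
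Our value of $\hps$ does not depend on $\alpha$. This is at variance with the statements for equilibria in \cite[Theorems 3.4(ii) and 5.1]{CH} (numbering of the arXiv version). The proof there takes the limit of $\frac1\tau\log(Ke^{-\alpha\tau}+\varepsilon)$ to be $-\alpha$, whereas it is $0$. Already for $\dot x=u$, $U=\R$, $\Lambda=\{0\}$, $\Gamma=[-1,1]$ and $\zeta(r,t)=Me^{-\alpha t}r$ with $M\ge1$, finitely many controls are practically $(\infty,\varepsilon)$-spanning. So $\hps=0$, while $\hs\ge\alpha$. We do not use these statements.
\end{remark}

\subsection{Forced oscillators}

Consider $\ddot q=g(t,q,\dot q)+u$, $|u|\le u_{\max}$, where $g$ is $C^2$ and periodic in $t$. Adding the phase of the forcing as a state gives a control-affine system on $\R^2\times S^1$. A bounded part of this space embeds in $\R^3$ as a solid torus. The drift has a nonzero phase component and the control vector field has none, so (T) holds. In the linearization the input $v$ controls $(q,\dot q)$ and $v_0$ supplies the remaining direction, so (C) holds. Hence Theorems \ref{main} and \ref{gap} apply to every horseshoe of the unforced-input period map, i.e., the period map for $u=0$, with any $u_{\max}>0$ and with $\Gamma,\zeta$ as required there. Such horseshoes exist whenever this map has a transversal homoclinic point.

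\subsection{An affine horseshoe}

Take a $1$-periodic planar system $\dot x=g(t,x)+u$, $u\in U\subset\R^2$. Again (C) and (T) hold. Let the period map for $u=0$ have a Smale horseshoe with two affine branches, expanding by the factors $2$ and $100$ and contracting by $1/3$. Let $\alpha=1<\log3$. Then $2^{-\gamma^u}+100^{-\gamma^u}=1$, so $\gamma^u\approx0.339$. Among the measures which use the second branch with frequency $r$, the Bernoulli measure has the largest entropy, namely $h(r)=-r\log r-(1-r)\log(1-r)$. All of them have the exponent $\lambda(r)=\log2+r\log50$. Therefore
\begin{align*}
\hps&=-\log\big(\tfrac12+\tfrac1{100}\big)\approx0.67,\qquad\hs=\hps+1-\gamma^u\approx1.33,\\
\bs&=\min_{0\le r\le1}(\lambda(r)+1)\Big(1-\frac{h(r)}{\lambda(r)}\Big)\approx1.45 .
\end{align*}
A channel of capacity $1.4$ exceeds the stabilization entropy. Yet over this channel, every coder-controller fails to achieve the rate $\alpha=1$ for almost every initial state.

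\section{Conclusions and open questions}\label{S6}

For conformal horseshoes satisfying (C) and (T), Section \ref{S4} computes both entropies of \cite{CH} and both data rates. The practical stabilization entropy is a minimal data rate. By Section \ref{S5} the stabilization entropy for a positive exponential rate is larger, and it still falls short of the corresponding data rate unless the closed orbits obey a rigid relation. Section \ref{S3} gives a variational formula for much more general targets, provided that the controls decay.

Several questions remain. Theorem \ref{variational} leaves out rates $\alpha$ between the weakest and the strongest contraction. For nonconformal sets, can the data rate be expressed by invariant measures? The dimension gap found by Das and Simmons \cite{DS} suggests that this may fail. Our coders use blocks of growing length and an exact model. Can the same rates be approached by time-invariant coders, and what is the price of robustness? It would also be of interest to replace (C) by a Lie bracket condition. Finally, the question in \cite{CH} on the divergence of the $\varepsilon$-practical entropies for systems which are only practically stabilizable is not addressed here.

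\section{Appendix}

\begin{proof}[Proof of Lemma \ref{tube}]
Choose $N$ so large that for $t\ge N$ the map $D\Phi_t$ sends the cone $\mathcal C=\{\|v^F\|\le\|v^E\|\}$ into $\{\|v^F\|\le\frac12\|v^E\|\}$. For (ii) require also $2K_0\le e^{\eta N/2}$. For $T<N$ both claims hold with a suitable $K$. Otherwise write $T=nN'$ with $N\le N'\le2N$, and put $y_j=\Phi_{\theta(jN')}y$.

For $x,x'\in Z$ let $v_j$ be the difference of their trajectories at time $jN'$. Then $v_{j+1}=A_jv_j$, where $A_j$ is the mean of the derivative of the transition map along a segment within $\delta$ of $y_j$. Tangent vectors along trajectories from $Z$ obey a recursion of the same kind. As $\delta\to0$, the matrices $A_j$ approach $D\Phi_{N'}(y_j)$ and $y_{j+1}$ approaches $\Phi_{N'}y_j$, uniformly. So, for the splittings at $y_j$ and $y_{j+1}$, the off-diagonal blocks of $A_j$ are as small as we wish, and $A_j$ maps the cone $\mathcal C$ at $y_j$ into the one at $y_{j+1}$.

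(i) Let $\Pi$ be an affine subspace parallel to $E_y$. Let $P$ be $\varphi(T,\cdot,u)$ on $\Pi$, followed by the projection onto $E_{y_n}$ along $F_{y_n}$. Differences of points of $Z\cap\Pi$ stay in the cones, so $P$ is injective on $Z\cap\Pi$. Along these trajectories the images of the tangent space of $\Pi$ are graphs over $E_{y_j}$ with slope at most $1$. For small $\delta$ the Jacobian of $P$ on $Z\cap\Pi$ is therefore at least
\[
e^{-\eta T/2}\prod_{j<n}J_{N'}(y_j)\ge e^{-\eta T}J_T(y).
\]
The last step holds since $\log J_t$ is the integral of a continuous function along the orbit and $\theta$ is a $\delta$-time change. By the transformation formula, the points of $Z\cap\Pi$ which end in $B$ have measure at most $Ke^{\eta T}\rho^{\dim E}/J_T(y)$ in $\Pi$. As $Z$ is compact with diameter at most $2\delta$, Fubini's theorem gives (i).

(ii) Since $v_n\notin\mathcal C$, no $v_j$ lies in $\mathcal C$. For small $\delta$ this yields
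\[
\|v_{j+1}^F\|\le2K_0e^{-g_{N'}(y_j)}\|v_j^F\|.
\]
Multiply these inequalities, and use $\|v_n\|\le2\|v_n^F\|$ and $\sum_{j<n}g_{N'}(y_j)\ge g_T(y)-K\delta T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{phase}]
Let $N$ be large, and let $y_n\in\Lambda$ be nearest to $\varphi(nN,x,u)$. By \eqref{decay}, $\|\Phi_Ny_n-y_{n+1}\|=O(e^{-\alpha nN})$. We construct, for large $n$, points $z_n\in\Lambda$ with $\|z_n-y_n\|=O(e^{-\alpha nN})$ such that for some $\beta\in(0,\alpha)$
\begin{equation}\label{pull}
\|\Phi_{-jN}(\Phi_Nz_n)-\Phi_{-jN}z_{n+1}\|\le Ke^{-\alpha nN+\beta jN}\quad\text{for }0\le j\le n+1.
\end{equation}
Then $\Phi_{-nN}z_n$ converges to some $y\in\Lambda$. Summing a geometric series gives $\|z_n-\Phi_{nN}y\|=O(e^{-\alpha nN})$, and Gronwall's lemma covers the intermediate times.

In case (a) take $z_n=y_n$ and $\max(\alpha',0)<\beta<\alpha$. Choose $N$ so that $\|D\Phi_{-N}\|\le e^{\beta N}$ on a neighborhood of $\Lambda$. For large $n$ the right hand side of \eqref{pull} is uniformly small. So the segments joining the points in question stay in this neighborhood, and \eqref{pull} follows by induction on $j$.

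In case (b) we use the local product structure. For nearby $z,z'\in\Lambda$, the local center-unstable manifold of $z$ meets $W^s_\loc(z')$ in a point of $\Lambda$ within $K\|z-z'\|$ of both. Start with $z_{n_0}=y_{n_0}$ for a large $n_0$, and let $z_{n+1}$ be this point for $z=\Phi_Nz_n$ and $z'=y_{n+1}$. Fix $\alpha''\in(\alpha,\alpha')$. Since $z_n\in W^s_\loc(y_n)$,
\[
\|z_{n+1}-y_{n+1}\|\le K\|\Phi_Nz_n-y_{n+1}\|\le K_1e^{-\alpha''N}\|z_n-y_n\|+O(e^{-\alpha nN}),
\]
with $K_1$ independent of $N$. Choose $N$ with $K_1e^{-\alpha''N}<e^{-\alpha N}$. Then the construction can be continued forever, and $\|z_n-y_n\|$ and $\|\Phi_Nz_n-z_{n+1}\|$ are $O(e^{-\alpha nN})$. The latter jumps lie in local center-unstable manifolds, on which the maps $\Phi_{-t}$, $t\ge0$, are uniformly Lipschitz. This gives \eqref{pull}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{B72} \textsc{R. Bowen}, \emph{One-dimensional hyperbolic sets for flows}, J. Differential Equations, 12 (1972), pp.~173--179.

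\bibitem{B75} \textsc{R. Bowen}, \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}, Lecture Notes in Math. 470, Springer, 1975.

\bibitem{BR} \textsc{R. Bowen and D. Ruelle}, \emph{The ergodic theory of Axiom A flows}, Invent. Math., 29 (1975), pp.~181--202.

\bibitem{CXZ} \textsc{E. Chen, Y. Xie, and X. Zhou}, \emph{Variational principles for $r$-neutralized Pfister--Sullivan entropy}, arXiv:2610.11639 (2026).

\bibitem{C12} \textsc{F. Colonius}, \emph{Minimal bit rates and entropy for exponential stabilization}, SIAM J. Control Optim., 50 (2012), pp.~2988--3010.

\bibitem{CH} \textsc{F. Colonius and B. Hamzi}, \emph{Entropy for practical stabilization}, arXiv:2009.08187 (2020).

\bibitem{CK} \textsc{F. Colonius and C. Kawan}, \emph{Invariance entropy for control systems}, SIAM J. Control Optim., 48 (2009), pp.~1701--1721.

\bibitem{DS} \textsc{T. Das and D. Simmons}, \emph{The Hausdorff and dynamical dimensions of self-affine sponges: a dimension gap result}, Invent. Math., 210 (2017), pp.~85--134.

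\bibitem{DQ} \textsc{C. Dong and Q. Qiao}, \emph{On $r$-neutralized entropy: entropy formula and existence of measures attaining the supremum}, arXiv:2408.02397 (2024).

\bibitem{EKW} \textsc{A. Eizenberg, Y. Kifer, and B. Weiss}, \emph{Large deviations for $\mathbb Z^d$-actions}, Comm. Math. Phys., 164 (1994), pp.~433--454.

\bibitem{FH} \textsc{T. Fisher and B. Hasselblatt}, \emph{Hyperbolic Flows}, European Mathematical Society, 2019.

\bibitem{HJMR} \textsc{P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan}, \emph{The communication complexity of correlation}, IEEE Trans. Inform. Theory, 56 (2010), pp.~438--449.

\bibitem{K13} \textsc{C. Kawan}, \emph{Invariance Entropy for Deterministic Control Systems. An Introduction}, Lecture Notes in Math. 2089, Springer, 2013.

\bibitem{K18} \textsc{C. Kawan}, \emph{Exponential state estimation, entropy and Lyapunov exponents}, Systems Control Lett., 113 (2018), pp.~78--85.

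\bibitem{K20} \textsc{C. Kawan}, \emph{Control of chaos with minimal information transfer}, arXiv:2003.06935 (2020).

\bibitem{KM} \textsc{T. Keleti and A. M\'ath\'e}, \emph{Equivalences between different forms of the Kakeya conjecture and duality of Hausdorff and packing dimensions for additive complements}, arXiv:2203.15731 (2022).

\bibitem{LM} \textsc{D. Liberzon and S. Mitra}, \emph{Entropy and minimal bit rates for state estimation and model detection}, IEEE Trans. Automat. Control, 63 (2018), pp.~3330--3344.

\bibitem{M} \textsc{P. Mattila}, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.

\bibitem{NEMM} \textsc{G. Nair, R. J. Evans, I. Mareels, and W. Moran}, \emph{Topological feedback entropy and nonlinear stabilization}, IEEE Trans. Automat. Control, 49 (2004), pp.~1585--1597.

\bibitem{PS} \textsc{Ya. Pesin and V. Sadovskaya}, \emph{Multifractal analysis of conformal Axiom A flows}, Comm. Math. Phys., 216 (2001), pp.~277--312.

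\bibitem{P} \textsc{S. Yu. Pilyugin}, \emph{Shadowing in Dynamical Systems}, Lecture Notes in Math. 1706, Springer, 1999.

\bibitem{T} \textsc{P. Thieullen}, \emph{G\'en\'eralisation du th\'eor\`eme de Pesin pour l'$\alpha$-entropie}, in Lyapunov Exponents, Lecture Notes in Math. 1486, Springer, 1991, pp.~232--242.

\bibitem{W} \textsc{P. Walters}, \emph{An Introduction to Ergodic Theory}, Springer, 1982.

\end{thebibliography}
\end{document}
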